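\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\hU}{\widehat{\mathcal{U}}}
\newcommand{\Xf}{\widehat{\mathcal{X}}^{f}}
\newcommand{\xr}{x^{\mathrm{ref}}}

\title{Parallelized Robust Distributed Model Predictive Control:\\
A Short Convergence Proof and a Corrected Stability Statement}
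\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Wiltz, Chen and Dimarogonas on
tube-based distributed model predictive control (DMPC) with consistency
constraints. It asserts recursive feasibility and robust asymptotic stability.
Under the original assumptions, we obtain recursive feasibility and
convergence to the target tube from one induction step and one telescoping
sum, without comparison functions or a Lyapunov theorem. The remaining
assertion, Lyapunov stability of the target tube, is false under these
assumptions, as we show with a scalar linear system. It follows from the same
sum if the optimal cost at the initial time tends to zero as the initial state
approaches the target tube, a property that the original proof uses but does
not establish. If the terminal sets are neighborhoods of the targets and the
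terminal costs are continuous there, a change of the initial reference
trajectories near the target tube enforces this property.
\end{abstract}

\section{Introduction}

Model predictive control (MPC) computes its inputs from constrained optimal
control problems that are solved anew at each time-step. Its analysis has to
show that these problems stay solvable and that the state approaches its
target. The classical tool for both tasks is the previous solution, shifted in
time and extended by a terminal controller \cite{chen,mayne2000}. Bounded
disturbances can be accommodated by a tube whose initial center is a decision
variable \cite{mayne2005}.

\subsection{Distributed MPC}

When subsystems share state constraints, their decisions must be coordinated.
Sequential schemes let them optimize in turn \cite{richards}. Farina and
Scattolini \cite{farina} achieve parallel optimization by confining each
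subsystem to a neighborhood of an announced reference trajectory, and they
prove convergence for linear dynamics. Wiltz, Chen and Dimarogonas allow the
references of dynamically decoupled nonlinear subsystems to be revised online,
first without disturbances \cite{wiltz-conf} and then with tubes \cite{wiltz}.
Recent contract-based schemes \cite{bodmer,geurts} also decouple the
constraints by local sets, and they derive recursive feasibility and
constraint satisfaction from the shifted solution.

The main theorem of \cite[Sec.~3.3]{wiltz} states that the local problems are
recursively feasible and that the closed loop is robustly asymptotically
stable. Its proof first treats feasibility. It then introduces an auxiliary
value function, bounds the optimal cost and its decrease by three class
$\mathcal{K}$ functions, and applies a Lyapunov theorem. A Lyapunov argument
is also sketched in \cite{wiltz-conf}. We know of no other proof for this
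scheme.

\subsection{Contributions}

We replace the Lyapunov argument by the estimate
\[
  \lambda\sum_{k=0}^{\infty} d_i[k]^2\le J_i^*[0].
\]
Here, $d_i[k]$ is the distance of subsystem $i$ from its target tube,
$J_i^*[0]$ is its optimal cost at the initial time, and $\lambda>0$ depends
only on the cost weights. Under the assumptions of \cite{wiltz}, the estimate
and recursive feasibility come out of the same induction step
(Thm.~\ref{thm:main}). The terms of the series tend to zero, which is
convergence. Each term is bounded by the sum, which is stability, provided
that $J_i^*[0]$ tends to zero with $d_i[0]$.

This proviso cannot be omitted: \emph{the stability assertion of \cite{wiltz}
is false as stated}. In Prop.~\ref{prop:counter}, all of its hypotheses hold,
and yet a disturbance drives the state out of the target tube, whichever
initially feasible reference is chosen. Hence, we prove the feasibility and
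convergence assertions in full, and the stability assertion under the proviso.
The proviso is implied by an upper bound that the proof in \cite{wiltz} relies
on, so we recover the full conclusion whenever that bound is valid. We also
give an initialization that guarantees the proviso if the terminal sets are
neighborhoods of the targets and the terminal costs are continuous there
(Cor.~\ref{cor:init}).

The techniques are classical. The shifted candidate and the bound of the
optimal cost by the terminal cost are those of \cite{chen,mayne2000}, and the
passage from the nominal to the actual state follows \cite{mayne2005}.
Deducing convergence from the cost decrease alone is familiar from suboptimal
MPC \cite{scokaert}. Our contribution is the reduction of the theorem to these
steps, together with the counterexample and the correction. No result from the
literature is used in the proofs.

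Sec.~\ref{sec:prelim} fixes the setting. Sec.~\ref{sec:dmpc} recalls the
scheme and proves the main theorem. Sec.~\ref{sec:init} deals with the
initialization, Sec.~\ref{sec:example} contains the counterexample, and
Sec.~\ref{sec:conclusion} concludes.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2:=x^TQx$, and
$\calB_\rho(x)$ for the open ball of radius $\rho$ about $x$. The distance from
a point to a set is $d_H(x,\mathcal{A}):=\inf_{a\in\mathcal{A}}\|x-a\|$. The
symbol $\oplus$ denotes the Minkowski sum, and
$\mathcal{A}\ominus\mathcal{A}':=\{a\mid a\oplus\mathcal{A}'\subseteq
\mathcal{A}\}$. An argument $[\kappa|k]$ refers to a value for time $\kappa$
that is determined at time $k$.

\section{Preliminaries}\label{sec:prelim}

This section recalls the setting of \cite{wiltz} and the notion of stability
used there.

\subsection{System Dynamics and Constraints}

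Each subsystem $i$ in a finite set $\calV$ evolves as
\[
  x_i[k+1]=f_i(x_i[k],u_i[k],w_i[k]),\qquad x_i[0]=x_{0,i},
\]
with disturbances $w_i[k]$ in a bounded set $\calW_i$. Its nominal dynamics are
$\hat f_i(z,v):=f_i(z,v,0)$. The input must lie in $\calU_i$, and the states
must satisfy
\begin{equation}\label{eq:constraints}
  x_i\in\calX_i,\qquad
  c_{i,r}(x_i,x_{j\in\mathcal{N}_{i,r}})\le 0\qquad\text{for all $i$ and $r$},
\end{equation}
where $\mathcal{N}_{i,r}$ collects the neighbors that enter the $r$-th coupled
constraint of subsystem $i$. The network topology plays no role in what
follows.

\subsection{Tubes}

For each $i$, we are given a neighborhood $\calP_i$ of the origin and an
auxiliary controller $K_i:\calX_i\times\calX_i\to\calU_i$. Let
\[
  \Delta\calU_i:=\{K_i(x,z)\mid x,z\in\calX_i,\ x-z\in\calP_i\},\qquad
  \hU_i:=\calU_i\ominus\Delta\calU_i .
\]

\begin{assum}[Tubes]\label{ass:tube}
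If $x,z\in\calX_i$, $x-z\in\calP_i$, $v\in\hU_i$ and $w\in\calW_i$,
then\footnote{In \cite{wiltz}, this is stated for $v\in\calU_i$ and applied to
$v\in\hU_i$. In our counterexample it holds for every $v$.}
\[
  f_i(x,v+K_i(x,z),w)-\hat f_i(z,v)\in\calP_i .
\]
\end{assum}

\subsection{Control Objective and Robust Stability}

The targets are nominal steady states $\xi_i=\hat f_i(\xi_i,u_{\xi_i})$, with
stack vector $\xi$. As in the proof in \cite{wiltz}, the sets to be stabilized
are the \emph{target tubes} $\calR_i:=\xi_i\oplus\calP_i$. We put
\[
  d_i[k]:=d_H(x_i[k],\calR_i),\qquad
  d[k]:=\Big(\sum_{i\in\calV}d_i[k]^2\Big)^{1/2},
\]
so that $d[k]$ is the distance of the overall state from the product of the
$\calR_i$. A closed-loop trajectory is called a \emph{run}.

\begin{defn}[Robust Asymptotic Stability]\label{def:stability}
The target $\xi$ is \emph{robustly stable} if for every $\varepsilon>0$ there
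is a $\delta>0$ such that all runs with $d[0]<\delta$ satisfy
$d[k]<\varepsilon$ for all $k$. It is \emph{robustly asymptotically stable} if,
in addition, $d[k]\to0$ along these runs. For a single target $\xi_i$, replace
$d$ by $d_i$.
\end{defn}

\section{Distributed MPC Problems}\label{sec:dmpc}

We now state the scheme of \cite{wiltz} and derive its guarantees. We separate
the constraints that are the same at all times from the two that are not.

\subsection{Local Optimization Problems}

Fix a horizon $N\ge1$, terminal sets $\Xf_i$ and terminal costs
$J_i^f:\Xf_i\to\bbR_{\ge0}$. The stage costs are
\[
  l_i(z,v):=\|z-\xi_i\|_{Q_i}^2+\|v-u_{\xi_i}\|_{R_i}^2
\]
with positive-definite $Q_i,R_i$. Let $\lambda>0$ be the smallest eigenvalue
among all $Q_i$. A \emph{plan} of subsystem $i$ is a tuple
$\pi=(z_0,\dots,z_N;v_0,\dots,v_{N-1})$ with
\[
  z_{t+1}=\hat f_i(z_t,v_t),\quad v_t\in\hU_i\quad(0\le t<N),\qquad
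  z_N\in\Xf_i .
\]
Its cost is $J_i(\pi):=\sum_{t=0}^{N-1}l_i(z_t,v_t)+J_i^f(z_N)\ge0$.

Let $\hC_i$ be a compact neighborhood of the origin and $\xr_i[\cdot|k]$ a
reference trajectory. A plan is \emph{feasible at time $k$} if it satisfies the
tube constraint and the consistency constraint,
\begin{subequations}
\begin{align}
  x_i[k]-z_0&\in\calP_i,\label{eq:tube}\\
  z_t&\in\xr_i[k+t|k]\oplus\hC_i\qquad(0\le t<N).\label{eq:consistency}
\end{align}
\end{subequations}
The local problem is to minimize $J_i$ over these plans. Like \cite{wiltz}, we
take the minimum to be attained whenever a feasible plan exists (but see
Rem.~\ref{rem:subopt}). We denote it by $J_i^*[k]$. Subsystem $i$ selects an
optimal plan, announces its states $\hat x_i^*[k+t|k]:=z_t$, and applies
\[
  u_i[k]=v_0+K_i(x_i[k],z_0).
\]

Set $\calC_i:=\hC_i\oplus\calP_i$. We call a family of points
$(y_i)_{i\in\calV}$ \emph{safe} if \eqref{eq:constraints} holds whenever
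$x_i\in y_i\oplus\calC_i$ for all $i$.

\begin{assum}[Terminal Constraints]\label{ass:terminal}
There are controllers $k_i^f$ such that the following holds, where $i\in\calV$
and $z\in\Xf_i$ are arbitrary:
\begin{enumerate}[label=A\ref{ass:terminal}.\arabic*,leftmargin=3.5em]
  \item\label{a:tsafe} every family $(y_j)_{j\in\calV}$ with $y_j\in\Xf_j$ is
        safe;
  \item\label{a:tinput} $k_i^f(z)\in\hU_i$;
  \item\label{a:tinv} $\hat f_i(z,k_i^f(z))\in\Xf_i$;
  \item\label{a:tdec}
        $l_i(z,k_i^f(z))+J_i^f(\hat f_i(z,k_i^f(z)))\le J_i^f(z)$.
\end{enumerate}
\end{assum}

\subsection{Reference Trajectories and Consistency Constraints}

\begin{assum}[Reference Trajectories]\label{ass:ref}
For all $k\ge0$ and $k\le\kappa<k+N$:
\begin{enumerate}[label=A\ref{ass:ref}.\arabic*,leftmargin=3.5em]
  \item\label{a:rsafe} the family $(\xr_i[\kappa|k])_{i\in\calV}$ is safe;
  \item\label{a:rshift} if $k>0$, then
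        $\hat x_i^*[\kappa|k-1]\in\xr_i[\kappa|k]\oplus\hC_i$ for all $i$.
\end{enumerate}
\end{assum}

Starting from safe references, this assumption can always be met: keep the old
reference states and append $\hat x_i^*[k+N-1|k-1]$, which gives a safe family
by \ref{a:tsafe}. For a feasible plan, both $z_0$ and $x_i[k]$ lie in
$\xr_i[k|k]\oplus\calC_i\subseteq\calX_i$. Hence, $u_i[k]$ is well defined, and
Ass.~\ref{ass:tube} applies to it. Moreover, as long as all local problems are
feasible, \eqref{eq:constraints} holds and
$u_i[k]\in\hU_i\oplus\Delta\calU_i\subseteq\calU_i$.

The references at time $0$ are \emph{initially feasible} if they satisfy
\ref{a:rsafe} and each $\xr_i[\cdot|0]$ is the state sequence of a plan with
$z_0=x_{0,i}$. That plan is feasible at time $0$, because $0\in\calP_i$ and
$0\in\hC_i$.

The closed loop depends on the references as well as on the state. To apply
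Def.~\ref{def:stability}, we therefore fix an \emph{initialization}, that is, a
rule that assigns references $\xr_i[\cdot|0]$ to each initial state $x_0$ in
its domain. The runs are all closed-loop trajectories that start in this way,
with any disturbances, any choice of minimizers, and any later references that
obey Ass.~\ref{ass:ref}.

\subsection{Guarantees of the Distributed MPC Problems}

\begin{thm}\label{thm:main}
Let Ass.~\ref{ass:tube}--\ref{ass:ref} hold, and let the local problems be
feasible at time $0$, as they are for initially feasible references.
\begin{enumerate}[label=(\alph*)]
  \item Along every run, all local problems are feasible at all times.
  \item Along every run and for all $i\in\calV$,
  \begin{equation}\label{eq:sum}
    \lambda\sum_{k=0}^\infty d_i[k]^2\le J_i^*[0]<\infty .
  \end{equation}
  In particular, $d_i[k]\to0$.
  \item If $J_i^*[0]\to0$ as $d_i[0]\to0$, then $\xi_i$ is robustly
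  asymptotically stable. If $\sum_iJ_i^*[0]\to0$ as $d[0]\to0$, then so is
  $\xi$. Both limits are meant uniformly over the initial states.
\end{enumerate}
\end{thm}

\begin{proof}
We omit the index $i$ on everything but $d_i$. Suppose that the problem is
feasible at time $k$, and let $\pi=(z_0,\dots,z_N;v_0,\dots,v_{N-1})$ be the
selected plan. Put
\[
  v_N:=k^f(z_N),\qquad z_{N+1}:=\hat f(z_N,v_N),\qquad
  \pi^+:=(z_1,\dots,z_{N+1};v_1,\dots,v_N).
\]
By \ref{a:tinput} and \ref{a:tinv}, $\pi^+$ is a plan. It is feasible at time
$k+1$, since \eqref{eq:tube} is the conclusion of Ass.~\ref{ass:tube} and
\eqref{eq:consistency} is \ref{a:rshift}. Induction gives (a).

The point $\xi+(x[k]-z_0)$ belongs to $\calR$ and has distance $\|z_0-\xi\|$
from $x[k]$. Using this, then \ref{a:tdec}, and then the feasibility of
$\pi^+$, we obtain
\begin{align*}
  \lambda\,d_i[k]^2\le l(z_0,v_0)
  &\le l(z_0,v_0)+J^f(z_N)-l(z_N,v_N)-J^f(z_{N+1})\\
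  &=J(\pi)-J(\pi^+)\le J^*[k]-J^*[k+1].
\end{align*}
Summing over $k$ gives (b), because costs are nonnegative.

Finally, \eqref{eq:sum} yields $d_i[k]^2\le J_i^*[0]/\lambda$ for all $k$. For
(c), choose $\delta$ such that $d_i[0]<\delta$ implies
$J_i^*[0]<\lambda\varepsilon^2$. For $\xi$, sum over $i$ and argue in the same
way.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

Parts (a) and (b) need no hypothesis beyond those of \cite{wiltz}. The proof
looks at one run at a time and never treats the optimal cost as a function of
the state. This is why the auxiliary value function, the comparison functions
and the Lyapunov theorem are not needed, and why the changing references cause
no difficulty.

To obtain stability, the proof in \cite{wiltz} asserts that the constant plan
at $(\xi_i,u_{\xi_i})$ is optimal whenever $x_i\in\calR_i$. It infers that the
optimal cost is at most $\beta(d_H(x_i,\calR_i))$ for a class $\mathcal{K}$
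function $\beta$. However, the constant plan satisfies \eqref{eq:consistency}
only if $\xi_i\in\xr_i[\kappa|k]\oplus\hC_i$ along the horizon, and the
assumptions do not ensure this. Whenever the bound by $\beta$ does hold, even
if only at $k=0$, it implies the hypothesis of (c).

A weaker form of stability needs no condition on the initialization. By
\eqref{eq:sum}, $\lambda d_i[k]^2\le J_i(\pi)$ for every plan $\pi$ that is
feasible at time $0$. Thus, if $J_i^f$ is continuous and zero at $\xi_i$, the
state stays close to $\calR_i$ whenever some such plan is close to the constant
one. Including the plan in the initial data in this way is the extended-state
viewpoint of \cite{allan}.

\begin{rem}[Suboptimal solutions]\label{rem:subopt}
Optimality enters the proof only through $J^*[k+1]\le J(\pi^+)$. The theorem
therefore remains true if the solver returns any feasible plan at time $0$ and,
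afterwards, any feasible plan that costs no more than $\pi^+$; cf.\
\cite{scokaert}. Then $J_i^*[k]$ denotes the cost of the returned plan, and no
minimizer has to exist.
\end{rem}

\section{Initialization}\label{sec:init}

The hypothesis of Thm.~\ref{thm:main}(c) involves only the initial time, so it
can be enforced by the initialization. For this, we require the following
property. It holds for quadratic terminal costs centered at $\xi_i$ if the
terminal sets are sublevel sets of positive level.

\begin{assum}\label{ass:nbhd}
Each $\Xf_i$ is a neighborhood of $\xi_i$, and $J_i^f(z)\to0$ as $z\to\xi_i$.
\end{assum}

\begin{prop}\label{prop:init}
Let Ass.~\ref{ass:terminal} and~\ref{ass:nbhd} hold. For all $\rho,\eta>0$,
there is a $\delta>0$ with the following property. If a subsystem $i$ satisfies
$d_i[0]<\delta$ and
\begin{equation}\label{eq:ball}
  \calB_\rho(\xi_i)\subseteq\xr_i[t|0]\oplus\hC_i\qquad(0\le t<N),
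\end{equation}
then its local problem is feasible at time $0$, and $J_i^*[0]<\eta$.
\end{prop}

\begin{proof}
We may assume $\eta\le\lambda\rho^2$. Choose $\delta$ such that, for all $i$,
every $z\in\calB_\delta(\xi_i)$ lies in $\Xf_i$ and has $J_i^f(z)<\eta$. Since
$d_i[0]<\delta$, there is a $p\in\calP_i$ with
$z_0:=x_{0,i}-p\in\calB_\delta(\xi_i)$. By \ref{a:tinput} and \ref{a:tinv},
applying $k_i^f$ for $N$ steps from $z_0$ produces a plan $\pi$, and it
satisfies \eqref{eq:tube}. Summing \ref{a:tdec} along $\pi$ gives
\[
  \lambda\|z_t-\xi_i\|^2\le J_i(\pi)\le J_i^f(z_0)<\eta\le\lambda\rho^2
  \qquad(0\le t<N).
\]
Hence $z_t\in\calB_\rho(\xi_i)$, and \eqref{eq:consistency} follows from
\eqref{eq:ball}.
\end{proof}

\begin{cor}\label{cor:init}
Let Ass.~\ref{ass:tube}--\ref{ass:nbhd} hold. For each of the following
initializations, the local problems are recursively feasible, $d[k]\to0$ along
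every run, and $\xi$ is robustly asymptotically stable.
\begin{enumerate}[label=(\roman*)]
  \item The references are initially feasible, and there is a $\rho>0$ such
        that \eqref{eq:ball} holds for all $i$ whenever $d[0]<\rho$.
  \item For a sufficiently small $\delta_0>0$, the references are
        $\xr_i[\cdot|0]\equiv\xi_i$ if $d[0]<\delta_0$, and they are initially
        feasible otherwise.
\end{enumerate}
\end{cor}

\begin{proof}
The constant references in (ii) are safe by \ref{a:tsafe}. They satisfy
\eqref{eq:ball} for some $\rho>0$, because the $\hC_i$ are neighborhoods of the
origin. Let $\delta_0$ be at most the $\delta$ that Prop.~\ref{prop:init}
provides for this $\rho$ and $\eta=1$. Then the local problems are feasible at
time $0$ in both cases. Since $d_i[0]\le d[0]$, Prop.~\ref{prop:init} also
gives $\sum_iJ_i^*[0]\to0$ as $d[0]\to0$. Now apply Thm.~\ref{thm:main}.
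\end{proof}

Initialization (i) stays within the scheme of \cite{wiltz}. Initialization (ii)
departs from it only in that, near the target tube, the references need not
start at $x_0$.

\section{Counterexample}\label{sec:example}

We now show that the hypothesis of Thm.~\ref{thm:main}(c) cannot be dropped.
Consider one scalar subsystem without state constraints, given by
\begin{gather*}
  f(x,u,w)=x+u+w,\qquad \calU=[-4,4],\qquad \calW=\calP=[-3,3],\qquad
  \xi=u_\xi=0,\\
  N=3,\qquad \hC=\Xf=[-1,1],\qquad l(z,v)=z^2+v^2,\qquad J^f(z)=2z^2,\qquad
  k^f(z)=-z .
\end{gather*}
Let $K(x,z)$ be the point of $[-3,3]$ nearest to $z-x$. Then
$\Delta\calU=[-3,3]$, $\hU=[-1,1]$ and $\calR=[-3,3]$.

\begin{prop}\label{prop:counter}
This system satisfies Ass.~\ref{ass:tube},~\ref{ass:terminal}
and~\ref{ass:nbhd}. Every $x_0\in[-4,4]$ has an initially feasible reference,
which can be continued in accordance with Ass.~\ref{ass:ref}. Nevertheless, for
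$x_0=3$ and any initially feasible reference, there is a run with $d[0]=0$ and
$d[1]\ge1$. Thus, $\xi$ is not robustly stable under any initialization that
assigns an initially feasible reference to $x_0=3$.
\end{prop}

\begin{proof}
If $x-z\in\calP$, then $K(x,z)=z-x$, and therefore
\begin{equation}\label{eq:example}
  f(x,v+K(x,z),w)=\hat f(z,v)+w .
\end{equation}
This gives Ass.~\ref{ass:tube}. Every point is safe, $k^f$ maps $\Xf$ into
$\hU$, and $\hat f(z,k^f(z))=0$. Moreover, \ref{a:tdec} reads
$2z^2+0\le2z^2$. Hence Ass.~\ref{ass:terminal} holds, and Ass.~\ref{ass:nbhd}
is evident. From $|x_0|\le4$, three steps of length at most one reach $\Xf$,
which yields an initially feasible reference. The update
$\xr[\kappa|k]:=\hat x^*[\kappa|k-1]$ satisfies Ass.~\ref{ass:ref}. Minimizers
exist by compactness.

Now let $x_0=3\in\calR$. Initial feasibility forces $\xr[0|0]=3$. By
\eqref{eq:consistency}, every plan that is feasible at time $0$ has $z_0\ge2$,
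and so $z_1=z_0+v_0\ge1$. For $w[0]=3$, equation \eqref{eq:example} gives
$x[1]=z_1+3\ge4$, that is, $d[1]\ge1$.
\end{proof}

In this example, $J^*[0]\ge z_0^2\ge4$ although $x_0\in\calR$, which
contradicts the upper bound discussed in Sec.~\ref{sec:discussion}. Under
initialization (ii) of Cor.~\ref{cor:init}, in contrast, the zero plan is
optimal for $x_0=3$, and $x[1]=w[0]\in\calR$.

\begin{rem}
If arbitrary initially feasible references are admitted, enlarging $\calR$ does
not help. Take $\calU=\bbR$ and keep the other data. For $x_0=\xi=0$ and any
$M>0$, the reference $(0,M,0,0)$ is initially feasible, and
\eqref{eq:consistency} forces $z_1\ge M-1$. Thus $x[1]\ge M-1$ even for
$w[0]=0$, and no bounded set containing $\xi$ is stable for all such
references.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

For the DMPC scheme of \cite{wiltz} and under its original assumptions, one
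shifted plan and one telescoping sum give recursive feasibility and
square-summable distances to the target tube. Lyapunov stability of the tube
does not follow from these assumptions, because the initial references can
exclude the target from the consistency constraints. It follows from the same
sum if the initial optimal cost tends to zero near the tube. With terminal sets
that are neighborhoods of the targets and terminal costs that are continuous
and zero there, constant initial references near the tube ensure this.

\end{document}
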